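\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Loss}{\mathcal L}
\numberwithin{equation}{section}
\setlist{nosep,leftmargin=*}
\title{Reputation, Shared Resources, and the Limits of Deterrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether reputation protects a chain store whose responses in different markets draw on a shared resource. Each of $n$ short-lived entrants chooses how many markets to enter, up to an independently drawn reach $K$ with finite mean. Encounters are published accurately with a fixed positive probability. With small probability, the incumbent is committed to an aggressive rule whose total investment does not fall as entry broadens. Under separable costs, one deterring type secures monopoly as $n$ grows. Under a shared cost of degree $r>1$, with the same single-market payoffs, suitable types bring the incumbent arbitrarily close to monopoly if and only if $\liminf_k k^r\Pr(K\geq k)=0$. Suppose the only committed type responds as if it had no shared cost and $K$ has a Pareto tail with exponent $\alpha<r$. For almost every small prior, the value of reputation then grows as $n^{(\alpha/r)^m}$, where the prior determines the integer $m$, and entry approaches its complete-information level. Withholding the records of an arbitrarily small share of encounters restores almost all of the monopoly. These results hold in every equilibrium in public strategies.
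\end{abstract}

\section{Introduction}
\label{sec:introduction}

An incumbent that meets many rivals in succession can keep them out with a reputation it does not deserve. In the chain-store model, a small doubt about its type suffices, because the cost of a few fights is negligible beside the profit from a long monopoly. This argument treats each challenge as small. When responses share a resource and rivals choose how broadly to enter, the cost of appearing capable grows faster than the number of markets under attack. Does reputation still secure monopoly?

We take the response technology from \citet{kl2025}. In their two-period model, the incumbent invests in cost reduction in up to two contested markets. They compare a shared cost with a separable cost that has the same single-market payoffs, and they construct economies in which sharing strengthens the incentive to build a reputation. We make that comparison over a long finite horizon. Each entrant can serve a random number $K$ of markets, its \emph{reach}, and chooses how many to enter. Reach has a finite mean, so very broad entrants account for very little of the incumbent's business. The shared cost is proportional to the $r$th power of total investment, with $r=2$ in their Cournot model.

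The main result is a necessary and sufficient condition for the reputation effect. We allow any finite set of commitment types that respond at least as strongly as the forward-looking incumbent would in a single encounter and whose total investment does not fall as entry broadens. Every firm that maximizes current profit with a lower response cost has these properties. Suppose these types are too unlikely to deter broad entry by themselves. Under shared costs, suitable types bring the incumbent arbitrarily close to monopoly if and only if
\[
 \liminf_{k\to\infty}k^r\Pr(K\geq k)=0.
\]
Otherwise its loss per period is bounded away from zero, uniformly over equilibria and type sets. The bound holds even when one type follows a rule that, if believed, would deter every entrant at no cost. Under separable costs, a single deterring type secures monopoly for every distribution of reach with finite mean.

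The failure has two steps. With $n$ entrants, no reputation is worth a total investment of order larger than $n^{1/r}$. When the tail condition fails, an entrant broad enough to dilute such a response arrives with nonvanishing probability. Its record then places a ceiling on what the incumbent will do against narrower entry. A low ceiling invites entry by firms of moderate reach. A high ceiling is challenged rarely, but must be matched or lowered each time. The tail condition determines whether the expected cost of maintaining a high ceiling can be made small.

Two further results give exact values. If $k^r\Pr(K\geq k)\to\infty$ and the commitment types maximize current profit, then, for small priors and apart from entrant ties, the incumbent earns in the limit what it would earn by committing to the best of those types \emph{with bounded total response}, or by forgoing reputation. Sufficiently capable types are worthless to imitate. Next, suppose the only commitment type has no shared cost and reach has a Pareto tail with exponent $\alpha<r$. For almost every small prior $\mu$, the value of reputation is asymptotic to an explicit constant times
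\[
 n^{(\alpha/r)^m},
\]
where $m$ is an integer of order $\log(1/\mu)$. In the classical model, the prior affects only the length of an endgame. Here it determines the growth rate. The incumbent's type is revealed early, and entry approaches its complete-information level.

In this last economy, disclosure matters through a small set of records. Publishing encounters at any fixed positive rate is enough to defeat the reputation. Withholding only the broadest encounters, an arbitrarily small share of the total, restores almost all of the monopoly.

\subsection{Related literature}

\citet{krepswilson1982} and \citet{milgromroberts1982} resolve the paradox of \citet{selten1978} by introducing uncertainty about the incumbent. \citet{fudenberglevine1989} show, with bounded payoffs, that a patient player obtains its commitment payoff whenever the corresponding type has positive probability. Our positive results use their counting argument, restated as Lemma \ref{lem:count}. Our contribution is the converse and the exact values when their conclusion fails. \citet{fudenbergkreps1987} study simultaneous contests linked by beliefs, and \citet{sobel1985} studies credibility when stakes vary. The interaction of costs across markets goes back to \citet{bgk1985}. The matched technologies, the publication lottery, and the observation that total investment rises with scope come from \citet{kl2025}.

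The closest result on the failure of deterrence is that of \citet{dilmekolb2026}. They add exogenous signals about the incumbent's type to the finite chain-store game and characterize when full deterrence survives; see also \citet{wiseman2009} and \citet{hu2014}. Reputation can also fail when opponents see a limited part of past conduct \citep{pei2023} or when records can be erased \citep{peirecords}. Our entrants receive no outside information about the type, and the failure occurs even when every action is recorded forever. The dependence of reputation results on the available types is a theme of \citet{efl2008}. \citet{ekmekci2011} shows that restricting public information can sustain a reputation under noisy monitoring.

Finally, \citet{gabaix2011} shows how heavy-tailed firm sizes weaken the averaging of firm-level shocks. Heavy tails have been documented for the number of establishments per firm \citep{caoetal2022}. That evidence motivates the question, although it does not measure the reach of potential entrants.

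Section \ref{sec:model} describes the game, and Section \ref{sec:response} establishes what imitation guarantees. Section \ref{sec:reputation} proves the three theorems. Section \ref{sec:policy} turns to disclosure, and Section \ref{sec:discussion} to implications and limits. The appendices prove existence and bound the date at which the incumbent is exposed.

\section{The model}
\label{sec:model}

An incumbent faces $n$ entrants, one at each date $t=1,\dots,n$. Each entrant has access to its own set of identical markets and maximizes its expected profit there. Response resources are renewed between dates, and there is no discounting.

\subsection{Markets and responses}

Entrant $t$ privately observes its reach $K_t$ and chooses a scope $k\in\{0,\dots,K_t\}$. The reaches are independent copies of a positive integer random variable $K$, independent of the incumbent's type. Write $Q(y)=\Pr(K\geq y)$ for real $y$.

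The incumbent observes $k$ and chooses an investment $x_i\in[0,x^+]$ in each entered market. The entrant earns $\sum_i\pi(x_i)$, net of setup costs. Relative to monopoly, an incumbent with cost parameter $\gamma\geq0$ loses
\begin{equation}
 \sum_{i=1}^k w(x_i)+\frac{\gamma}{r}\Bigl(\sum_{i=1}^k x_i\Bigr)^r
 \qquad\text{or}\qquad
 \sum_{i=1}^k w(x_i)+\frac{\gamma}{r}\sum_{i=1}^k x_i^r,
 \label{eq:cost}
\end{equation}
where $r>1$. We call the first technology \emph{shared} and the second \emph{separable}. They coincide when $k=1$.

The local loss $w$ is positive, continuously differentiable, and strictly convex, with minimizer $\bar x\in(0,x^+)$. Put $b=-w'(0)>0$. The profit $\pi$ is continuous and strictly decreasing.

The \emph{myopic response} minimizes the current loss. Under shared costs, it invests the same amount $x_\gamma(k)$ in every entered market, where
\begin{equation}
 -w'(x_\gamma(k))=\gamma X_\gamma(k)^{r-1},\qquad X_\gamma(k)=kx_\gamma(k).
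 \label{eq:foc}
\end{equation}
Thus $x_0(k)=\bar x$, and $x_\gamma(k)$ is strictly decreasing in $\gamma$. For $\gamma>0$, investment per market strictly falls with $k$, while total investment strictly rises and stays below $(b/\gamma)^{1/(r-1)}$. Under separable costs, the myopic response is $x_\gamma(1)$ at every scope.

The forward-looking incumbent, type $L$, has parameter $\gamma_L>0$. Denote its myopic response by $x_L(k)$, its total by $X_L(k)$, and the resulting loss by $\ell(k)$, with $\ell(0)=0$. The ratio $\ell(k)/k$ is nondecreasing and lies in $[w(\bar x),w(0)]$. Put $\bar\ell=\E\ell(K)$.

\begin{assumption}
\label{ass:entry}
$\E K<\infty$ and $\pi(\bar x)<0<\pi(x_L(1))$.
\end{assumption}

Entry is therefore profitable at every scope against the myopic response of $L$. A commitment to invest $\bar x$ in each entered market would deter all entry and reduce the incumbent's loss to zero. Define $\xi$ and $\beta$ by
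\begin{equation}
 \pi(\xi)=0,\qquad \beta=\frac{\pi(0)}{\pi(0)-\pi(\bar x)}\in(0,1).
 \label{eq:beta}
\end{equation}
An entrant breaks even if it meets $\bar x$ with probability $\beta$ and no investment otherwise.

The Cournot markets of \citet{kl2025}, with a common demand parameter $A$ and setup cost $z$, correspond to $r=2$, $x^+=A$, and
\begin{equation}
 w(x)=\frac{5A^2}{36}-\frac{4A}{9}x+\frac d2x^2,\qquad
 \pi(x)=\frac{(A-x)^2}{9}-z.
 \label{eq:cournot}
\end{equation}
Here $d>8/9$ makes $w$ positive. The values $A=d=\gamma_L=1$ and $z=1/20$ satisfy the payoff inequalities in Assumption \ref{ass:entry}.

\subsection{Types and public records}

The incumbent is of type $L$ with probability $1-\mu$. Otherwise it is one of finitely many \emph{capable types} $j$, with probabilities $\mu_j>0$ summing to $\mu\in(0,1)$. Type $j$ is committed to investing $x_j(k)$ in each market after entry at scope $k$.

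\begin{assumption}
\label{ass:types}
For every capable type, $x_L(k)\leq x_j(k)\leq\bar x$, and total investment $kx_j(k)$ is nondecreasing in $k$.
\end{assumption}

The leading examples are the \emph{cost types}. Cost type $\gamma\in[0,\gamma_L)$ makes the myopic response for parameter $\gamma$ under the economy's technology. We maintain both assumptions throughout.

After each date, an independent lottery publishes the scope and the investments with probability $\tau\in(0,1]$. Otherwise it leaves an empty record. Entrants see all earlier records and nothing else about the past. A capable type is \emph{consistent} with a history if it prescribes every recorded response. While some capable type is consistent, beliefs follow Bayes' rule; empty records and entrants' choices convey nothing about the type. Once none is consistent, $L$ is \emph{exposed} and has posterior probability one.

An equilibrium is a perfect Bayesian equilibrium with these beliefs in public strategies. An entrant conditions on the records and its reach, and $L$ conditions on the records and the current scope. Appendix \ref{app:existence} shows that an equilibrium exists.

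Let $\Lambda_t$ be the realized loss of $L$ at date $t$. Its expected total loss and the \emph{value of reputation} are
\begin{equation}
 \Loss_n=\E\sum_{t=1}^n\Lambda_t,\qquad
 V_n=n\bar\ell-\Loss_n=\E\sum_{t=1}^n[\ell(K_t)-\Lambda_t].
 \label{eq:value}
\end{equation}
Write $V(h)$ for the corresponding value over the dates remaining after a public history $h$. Each entered market costs at least $w(\bar x)$, so $\Loss_n=o(n)$ implies that a vanishing share of markets is entered. Probabilities are conditional on type $L$ unless stated otherwise. Limits in $n$ hold along every sequence of equilibria, with the other primitives fixed.

\section{Responses and imitation}
\label{sec:response}

\subsection{Equilibrium responses}

A response above the myopic level must be paid for by future deterrence. This limits its size.

\begin{lemma}
\label{lem:basic}
In every equilibrium:
\begin{enumerate}[label=(\roman*)]
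\item After exposure, each entrant enters all its markets, $L$ responds myopically, and $V(h)=0$.
\item With $s$ dates remaining, $0\leq V(h)\leq s\bar\ell$. Every response used by $L$ is myopic or is prescribed by a consistent type. Its loss exceeds $\ell(k)$ by at most $\tau V(h')$, where $h'$ is the history obtained by publishing it.
\item Under shared costs, the total investment of $L$ at scope $k$ satisfies $X_L(k)\leq X\leq C_0n^{1/r}$. The constant $C_0$ does not depend on $n$ or on the capable types.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by backward induction, because $k\pi(x_L(k))$ is strictly increasing in $k$. Losses are nonnegative, and always responding myopically loses at most $\ell(K_t)$ at date $t$. This gives the bounds on $V$.

The continuation after an empty record does not depend on the response. Hence $L$ minimizes its current loss less $\tau V(h')$. The myopic response makes this objective at most $\ell(k)$. A nonmyopic response that no consistent type prescribes makes it strictly larger than $\ell(k)$. This proves (ii).

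The lower bound in (iii) follows from (ii) and Assumption \ref{ass:types}. For the upper bound, use $w(x)\geq w(0)-bx$ and $\ell(k)\leq kw(0)$. The excess loss is at least $\gamma_LX^r/r-bX$, and by (ii) it is at most $n\bar\ell$.
\end{proof}

\subsection{What imitation guarantees}

The next lemma is the argument of \citet{fudenberglevine1989}, adapted to random publication.

\begin{lemma}
\label{lem:count}
Fix a capable type $j$ and a set $\mathcal K$ of scopes on which $\pi(x_j(k))\leq-\varepsilon<0$. Let entrants follow equilibrium strategies and let the incumbent follow any strategy. Count the dates at which $j$ is consistent, entry occurs at a scope $k\in\mathcal K$, and the response is $x_j(k)$. The expected count is at most $N/\tau$, where $N=\log(1/\mu_j)/\log(1+\varepsilon/\pi(0))$.
\end{lemma}

\begin{proof}
At such a date, let $q$ be the probability the entrant assigns to $x_j(k)$. Entry requires $(1-q)\pi(0)\geq q\varepsilon$. Publication multiplies the posterior of $j$ by $1/q\geq1+\varepsilon/\pi(0)$, and no record consistent with $j$ lowers that posterior. At most $N$ counted dates are therefore published. Each counted date is published with conditional probability $\tau$.
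\end{proof}

We will also use the fact that few dates contain few markets. For any random set $\mathcal T$ of dates and any $y>0$,
\begin{equation}
 \E\sum_{t\in\mathcal T}K_t\leq y\,\E|\mathcal T|+n\,\E[K;K>y].
 \label{eq:ui}
\end{equation}
The left side is thus $o(n)$ whenever $\E|\mathcal T|=o(n)$.

Consider shared costs. By \eqref{eq:foc}, cost type $\gamma>0$ makes entry strictly unprofitable exactly at scopes below
\begin{equation}
 k_\gamma=\frac1\xi\left(\frac{-w'(\xi)}{\gamma}\right)^{1/(r-1)}.
 \label{eq:capacity}
\end{equation}
We call $k_\gamma$ its \emph{capacity}. By copying cost type $\gamma\geq0$ at scope $k$, type $L$ loses
\[
 J_\gamma(k)=kw(x_\gamma(k))+\frac{\gamma_L}{r}X_\gamma(k)^r,
\]
which is increasing in $k$. For $\gamma>0$, define its loss per date from a public commitment to this rule:
\begin{equation}
 \sigma(\gamma)=\E[J_\gamma(K);K\geq k_\gamma].
 \label{eq:sigma}
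\end{equation}
For $k\geq k_\gamma$, equation \eqref{eq:foc} gives $\xi k_\gamma\leq X_\gamma(k)\leq(b/\gamma)^{1/(r-1)}$. The upper bound is a fixed multiple of $k_\gamma$. For a constant $C$ independent of $\gamma$, it follows that
\begin{equation}
 \frac{\gamma_L\xi^r}{r}\,k_\gamma^rQ(k_\gamma)\leq\sigma(\gamma)
 \leq w(0)\E[K;K\geq k_\gamma]+Ck_\gamma^rQ(k_\gamma).
 \label{eq:sigmabounds}
\end{equation}

\begin{proposition}
\label{prop:imitation}
Suppose costs are shared.
\begin{enumerate}[label=(\roman*)]
\item If cost type $\gamma>0$ has positive probability, then $\limsup\Loss_n/n\leq\sigma(\gamma)$.
\item If cost type $0$ has positive probability and $k^rQ(k)\to0$, then $\Loss_n=o(n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $L$ always copy type $\gamma$. There are finitely many scopes below $k_\gamma$, so Lemma \ref{lem:count} bounds the expected total loss at those scopes by a constant. The expected loss at other scopes is at most $\sigma(\gamma)$ per date, since $J_\gamma$ is increasing.

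For (ii), fix $\eta>0$ and put $\bar k=\lfloor\eta n^{1/r}\rfloor$. Let $L$ invest $\bar x$ per market if the scope is at most $\bar k$ and type $0$ is consistent, and respond myopically otherwise. By Lemma \ref{lem:count}, responses of the first kind cost at most $(N/\tau)J_0(\bar k)\leq C\eta^rn+o(n)$ in expectation, with $C$ independent of $\eta$. A response of the second kind requires that the current or an earlier reach exceed $\bar k$. Its expected loss at any date is at most
\[
 \E[\ell(K);K>\bar k]+\bar\ell\,nQ(\bar k)\longrightarrow0.
\]
Hence $\limsup\Loss_n/n\leq C\eta^r$ for every $\eta>0$.
\end{proof}

\subsection{The separable benchmark}

With separable costs, the classical conclusion needs no further restriction on reach.

\begin{proposition}
\label{prop:separable}
Suppose costs are separable and some cost type with $\pi(x_\gamma(1))<0$ has positive probability. Then $\Loss_n=o(n)$.
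\end{proposition}

\begin{proof}
Let $L$ always copy that type. Lemma \ref{lem:count} bounds the expected number of entries by a constant. The loss from each is proportional to its scope, so \eqref{eq:ui} applies.
\end{proof}

\section{Reputation and the reach of entrants}
\label{sec:reputation}

Costs are shared throughout this section. Proposition \ref{prop:imitation} evaluates two particular strategies. We now bound what any strategy can achieve in equilibrium.

\subsection{When reputation secures monopoly}

\begin{theorem}
\label{thm:threshold}
Suppose costs are shared, and fix $\mu<\beta$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\liminf k^rQ(k)=0$. For every $\varepsilon>0$, there is a cost type $\gamma>0$ such that $\limsup\Loss_n/n\leq\varepsilon$ whenever that type has positive probability.
\item Suppose $\liminf k^rQ(k)>0$. There are $\varepsilon>0$ and $n_0$ such that $\Loss_n\geq\varepsilon n$ for all $n\geq n_0$.
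\item Suppose $k^rQ(k)\to\infty$. For every $\varepsilon>0$, there are $k_0$ and $n_0$ with the following property. For $n\geq n_0$, the expected fraction of dates at which every entrant with reach at least $k_0$ would enter is at least
\begin{equation}
 1-\frac{\mu(1-\beta)}{(1-\mu)\beta}-\varepsilon.
 \label{eq:open}
\end{equation}
\end{enumerate}
The constants in (ii) and (iii) are the same for every equilibrium and every set of capable types that satisfies Assumption \ref{ass:types} and has total probability $\mu$.
\end{theorem}

\begin{proof}
As $\gamma$ falls to zero, $k_\gamma$ takes every sufficiently large value. Part (i) therefore follows from \eqref{eq:sigmabounds} and Proposition \ref{prop:imitation}.

For the other parts, fix $\beta'\in(\mu,\beta)$. Define $\theta\in(0,1/2)$ by
$2\theta\pi(0)=(1-\beta')\pi(0)+\beta'\pi(\bar x)$, and choose $M>1/\bar x$ so large that
\begin{equation}
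 (1-\beta')\pi(1/M)+\beta'\pi(\bar x)\geq\theta\pi(0).
 \label{eq:M}
\end{equation}
In particular, $\pi(1/M)\geq\theta\pi(0)$. No market yields more than $\pi(0)$. Thus an entrant that can expect at least $\theta\pi(0)$ per market at some feasible scope $k'$ chooses a scope of at least $\theta k'$. Call an encounter with scope $k\geq1$ and total investment $X$ \emph{thin} if $k\geq MX$. Let $T$ be the first date at which a thin encounter is published, with $T=\infty$ if there is none.

\emph{Step 1: a thin encounter is published.} Put $k_n=MC_0n^{1/r}/\theta$. Suppose the posterior $p_t$ of the capable types is at most $\beta'$ and $K_t\geq k_n$. At scope $K_t$, type $L$ invests at most $1/M$ per market, by Lemma \ref{lem:basic}. By \eqref{eq:M}, the entrant can expect at least $\theta\pi(0)$ per market. It therefore chooses a scope of at least $\theta k_n=MC_0n^{1/r}$, and the encounter is thin.

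Condition on the entire sequence of reaches and publication draws. A published response $x$ multiplies the odds $p_t/(1-p_t)$ by the ratio of its probability under the capable types to its probability under $L$. Given the past and the current scope, this ratio has mean at most one under $L$. Other records leave the odds unchanged. The odds are thus a nonnegative supermartingale. By the maximal inequality, the conditional probability that $p_t$ ever exceeds $\beta'$ is at most
\[
 \zeta=\frac{\mu(1-\beta')}{(1-\mu)\beta'}<1.
\]
Consequently, for every integer $s\leq n$,
\begin{equation}
 \Pr(T\leq s)\geq(1-\zeta)\bigl[1-(1-\tau Q(k_n))^s\bigr].
 \label{eq:arrival}
\end{equation}

\emph{Step 2: a thin record invites entry at every belief.} For $t>T$, let $R_t$ be the smallest total investment in a thin encounter published before $t$. This sequence is nonincreasing, and $R_t\geq x_L(1)$. Let $k^\circ$ be the scope of an encounter attaining the minimum, and put $k'=\lceil MR_t\rceil\leq k^\circ$.

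Every consistent type invests $R_t$ in total at scope $k^\circ$. By Assumption \ref{ass:types}, it invests at most $R_t$ at scope $k'$. The myopic total also satisfies $X_L(k')\leq X_L(k^\circ)\leq R_t$. By Lemma \ref{lem:basic}(ii), every response the entrant can meet at scope $k'$ is therefore at most $1/M$ per market. It follows that
\begin{equation}
 K_t\geq MR_t\quad\Longrightarrow\quad\text{the chosen scope is at least }\theta MR_t>0.
 \label{eq:invite}
\end{equation}

\emph{Step 3: the incumbent pays or lowers its ceiling.} Put $g=\gamma_L\theta^r/r$ and $\phi(R)=R^rQ(MR)$. Suppose $t>T$, $K_t\geq MR_t$, and date $t$ is published. If total investment exceeds $\theta R_t$, then $\Lambda_t\geq gR_t^r$. Otherwise the encounter is thin by \eqref{eq:invite}, so $R_{t+1}\leq\theta R_t$ and $R_t^r-R_{t+1}^r\geq R_t^r/2$. Both $\Lambda_t$ and $R_t^r-R_{t+1}^r$ are always nonnegative. On the event $t>T$, we obtain
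\[
 \E\bigl[\Lambda_t+g(R_t^r-R_{t+1}^r)\bigm|\text{play before }t\bigr]\geq\frac{g\tau}{2}\phi(R_t).
\]
The terms $g(R_t^r-R_{t+1}^r)$ sum to at most $gR_{T+1}^r$. This is at most $\Lambda_T$, because $R_{T+1}$ is the total investment at date $T$. Summing over dates gives
\begin{equation}
 \Loss_n\geq\frac{g\tau}{2}\,\E\sum_{T<t\leq n}\phi(R_t).
 \label{eq:potential}
\end{equation}

\emph{Step 4: conclusion.} Under the hypothesis of (ii), $\phi$ is bounded away from zero on $[x_L(1),\infty)$, and $nQ(k_n)$ is bounded away from zero. By \eqref{eq:arrival}, so is $\Pr(T\leq n/2)$ for large $n$. Inequality \eqref{eq:potential} proves (ii).

Under the hypothesis of (iii), choose $\beta'$ so that $\zeta$ is within $\varepsilon/3$ of the fraction in \eqref{eq:open}. Since $nQ(k_n)\to\infty$, inequality \eqref{eq:arrival} gives $\E\min\{T,n\}\leq(\zeta+\varepsilon/3)n$ for large $n$. Also $\phi(R)\to\infty$ and $\Loss_n\leq n\bar\ell$. By \eqref{eq:potential}, there is an $R^*$, independent of $n$, such that the expected number of dates $t>T$ with $R_t>R^*$ is at most $\varepsilon n/3$. At every other date after $T$, \eqref{eq:invite} applies to all entrants with reach at least $k_0=MR^*$. None of the constants depends on the capable types or the equilibrium.
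\end{proof}

Part (ii) covers priors that include cost type $0$, whose rule would give $L$ a loss of zero. The commitment payoff is therefore unattainable although the required type is present and, when $\tau=1$, every action is observed. For a Pareto tail with exponent $\alpha>1$, the reputation effect holds when $\alpha>r$ and fails when $\alpha\leq r$. In the Cournot case, it holds for such tails exactly when reach has finite variance.

Part (iii) shows that the failure is not confined to the rare entrants with reach of order $n^{1/r}$. Their records open the way for all entrants above a fixed reach. The fraction in \eqref{eq:open} is the largest probability with which any signal about the type can give $L$ a reputation of $\beta$ \citep{kg2011}. It vanishes with the prior.

\subsection{Which reputations are worth having}

When the capable types are cost types, the limiting loss can be computed exactly.

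\begin{theorem}
\label{thm:value}
Suppose costs are shared, $k^rQ(k)\to\infty$, and $\mu<\min\{\beta,1-\beta\}$. Let the capable types be the cost types in a finite set $\Gamma\subset[0,\gamma_L)$, and suppose no capacity $k_\gamma$ with $0<\gamma\in\Gamma$ is an integer. Then
\begin{equation}
 \frac{\Loss_n}{n}\longrightarrow
 \sigma^*=\min\bigl(\{\bar\ell\}\cup\{\sigma(\gamma):\gamma\in\Gamma,\ \gamma>0\}\bigr).
 \label{eq:limit}
\end{equation}
There is a $\gamma^*>0$, independent of $\Gamma$, such that $\sigma^*=\bar\ell$, and hence $V_n=o(n)$, whenever $\Gamma\subset[0,\gamma^*)$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:basic} and Proposition \ref{prop:imitation} give $\limsup\Loss_n/n\leq\sigma^*$. We show that $V_n\leq(\bar\ell-\sigma^*)n+o(n)$. The horizon is finite, so any strategy that selects from the support of the equilibrium responses is optimal and can be used to compute $V$.

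First take a history $h$ at which the only consistent type is some $\gamma>0$. Let $L$ respond myopically whenever that response has positive equilibrium probability, and copy $\gamma$ otherwise. Before exposure, an entrant's equilibrium payoff from scope $k$ is at least $k\pi(x_\gamma(k))$, with equality if $L$ copies surely at that scope. If $K_t>k_\gamma$, this lower bound is uniquely maximized at $k=K_t$. Such an entrant therefore either enters all its markets or chooses a scope at which our strategy responds myopically. Up to and including the date of exposure,
\[
 \ell(K_t)-\Lambda_t\leq\bigl[\ell(K_t)-J_\gamma(K_t)\one\{K_t>k_\gamma\}\bigr]
 +J_\gamma(K_t)\one\{\text{myopic response at }t\}.
\]
The bracketed terms are independent with mean $\bar\ell-\sigma(\gamma)$. By Wald's identity, their expected sum is at most $(\bar\ell-\sigma^*)n$. A published myopic response exposes $L$, so the expected number of myopic responses through exposure is at most $1/\tau$. Since $J_\gamma(k)/k$ is bounded, \eqref{eq:ui} makes their contribution $o(n)$. Hence $V(h)\leq(\bar\ell-\sigma^*)n+o(n)$, uniformly over these histories.

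Now start at date 1. Beliefs equal the prior until the first published entry. By Step 1 of the preceding proof, entrants with reach at least $k_n$ enter during this phase. Its expected length is at most $1/[\tau Q(k_n)]=o(n)$, so it contributes $o(n)$ to $V_n$.

At a scope chosen with positive probability during this phase, $L$ cannot invest $\bar x$ surely. The entrant's profit per market would then be at most $(1-\mu)\pi(\bar x)+\mu\pi(0)$, which is negative because $1-\mu>\beta$. Let $L$ select an equilibrium response other than $\bar x$. Distinct cost types respond differently at every positive scope. Publication therefore either exposes $L$ or leaves a single consistent type $\gamma>0$. The preceding bound proves \eqref{eq:limit}. Finally, \eqref{eq:sigmabounds} gives $\sigma(\gamma)\to\infty$ as $\gamma\downarrow0$, which proves the last claim.
\end{proof}

Reputation is thus worth a commitment to a finite capacity, including the cost of using that capacity against every entrant who exceeds it. The type that deters everyone does not appear in \eqref{eq:limit}.

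The comparison with Proposition \ref{prop:separable} is as large as it could be. Under the conditions of the theorem, take a prior concentrated on sufficiently low cost parameters. Separable costs give $L$ its monopoly payoff in the limit. Shared costs give it only its complete-information payoff. The two economies have the same prior, the same entrants, and the same single-market payoffs.

\subsection{How the value of reputation grows}

We next consider the two-type case, in which the capable type always invests $\bar x$. The excess cost of copying it at scope $k$ is $c(k)=J_0(k)-\ell(k)$. Since
\[
 \frac{c(k)}{k}=\max_{0\leq x\leq\bar x}\Bigl\{w(\bar x)-w(x)+\frac{\gamma_L}{r}k^{r-1}(\bar x^r-x^r)\Bigr\}
\]
is positive and nondecreasing, $c$ is strictly increasing. Moreover, $c(k)\sim\gamma_L(\bar xk)^r/r$. If $Q(k)\sim ak^{-\alpha}$ with $a>0$, then as $v\to\infty$,
\begin{equation}
 \Pr(c(K)>v)\sim\Pr(c(K)\geq v)\sim\kappa\bar\ell v^{-\rho},\qquad
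 \rho=\frac\alpha r,\quad
 \kappa=\frac a{\bar\ell}\left(\frac{\gamma_L\bar x^r}{r}\right)^\rho.
 \label{eq:tail}
\end{equation}

\begin{theorem}
\label{thm:growth}
Suppose costs are shared, the only capable type is cost type $0$, and $Q(k)\sim ak^{-\alpha}$ with $a>0$ and $1<\alpha\leq r$. Let $\beta^{m+1}<\mu<\beta^m$ for an integer $m\geq1$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha=r$, then
\begin{equation}
 \frac{V_n}{n\bar\ell}\longrightarrow\frac1{1+\kappa+\dots+\kappa^m}.
 \label{eq:critical}
\end{equation}
\item If $\alpha<r$, then
\begin{equation}
 V_n\sim\frac{(\tau\bar\ell n)^{\rho^m}}{\tau\,\kappa^{1+\rho+\dots+\rho^{m-1}}}.
 \label{eq:growth}
\end{equation}
\item If $\alpha<r$, then for every $\varepsilon>0$ there is a $C$ such that, for large $n$, type $L$ is exposed by date $Cn^\rho$ with probability at least $1-\varepsilon$. The expected number of markets entered is $n\E K-o(n)$ against $L$ and $o(n)$ against the capable type.
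\end{enumerate}
\end{theorem}

\begin{proof}
We prove (i) and (ii) here and (iii) in Appendix \ref{app:exposure}. Let $v_s^-(p)$ be the infimum of the value of reputation over all equilibria of $s$-date games with prior in $[p,1]$. Let $v_s^+(p)$ be the supremum over those with prior in $(0,p]$. These bounds apply to continuation games, and existence gives $v_s^-(p)\leq v_s^+(p)$.

Consider a history $h$ before exposure. Let $q_k$ be the probability the entrant assigns to the response $\bar x$ at scope $k$. Its payoff from that scope has the sign of $\beta_k-q_k$, where
\[
 \beta_k=\frac{\pi(x_L(k))}{\pi(x_L(k))-\pi(\bar x)}\uparrow\beta.
\]
If the posterior exceeds $\beta$, nobody enters and beliefs never change. Thus $v_s^\pm(p)=s\bar\ell$ for $\beta<p<1$. At any scope chosen with positive probability, $q_k<1$, so the myopic response is optimal for $L$. Evaluating $V(h)$ with this response gives
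\begin{equation}
 V(h)=\E[\ell(K)-\ell(k)]+(1-\tau)V(h\varnothing)+\tau\Pr(k=0)V(h0).
 \label{eq:identity}
\end{equation}
Here $k$ is the chosen scope, $h\varnothing$ adds an empty record, and $h0$ adds a record of no entry. Both records leave the posterior unchanged.

Fix $p\in(\beta^{m+1},\beta^m)$, and let $s+1$ dates remain. Suppose first that the posterior is at least $p$. If scope $k\geq1$ is chosen, a published response $\bar x$ raises the posterior to at least $p/\beta$. Optimality of the myopic response implies $c(k)\geq\tau v_s^-(p/\beta)$. Entrants with $c(K)$ below this level therefore stay out, and \eqref{eq:identity} yields
\begin{equation}
\begin{split}
 v_{s+1}^-(p)\geq{}&\E\bigl[\ell(K);c(K)<\tau v_s^-(p/\beta)\bigr]\\
 &+\bigl[1-\tau\Pr\bigl(c(K)\geq\tau v_s^-(p/\beta)\bigr)\bigr]v_s^-(p).
\end{split}
\label{eq:lower}
\end{equation}

Suppose instead that the posterior is at most $p$. Choose $p'\in(p/\beta,\beta^{m-1})$, and choose $k_1$ so that $p/\beta_k\leq p'$ for $k\geq k_1$. If an entrant with $K\geq k_1$ is willing to stay out, then $q_K\geq\beta_K>p$. Type $L$ must copy with positive probability at scope $K$, and publication of that response gives a posterior of at most $p'$. Lemma \ref{lem:basic} implies $c(K)\leq\tau v_s^+(p')$. Hence
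\begin{equation}
 v_{s+1}^+(p)\leq\bar\ell+\bigl[1-\tau\Pr\bigl(K\geq k_1,\ c(K)>\tau v_s^+(p')\bigr)\bigr]v_s^+(p).
 \label{eq:upper}
\end{equation}

We solve these inequalities by a comparison in the manner of \citet{chung1954}. Let $e_s\to\bar\ell$ and $\eta_s\sim\eta s^{-\nu}$, with $\eta>0$ and $0<\nu\leq1$. Put $D=\bar\ell/(\eta+\one\{\nu=1\})$. For $y_s=D's^\nu$,
\[
 y_{s+1}-(1-\eta_s)y_s\longrightarrow\bar\ell D'/D.
\]
If $v_{s+1}\leq e_s+(1-\eta_s)v_s$ and $D'>D$, then eventually $v_{s+1}-y_{s+1}\leq(1-\eta_s)(v_s-y_s)$. The difference $v_s-y_s$ is bounded above, so $\limsup v_s/s^\nu\leq D$. The reverse recursion gives $\liminf v_s/s^\nu\geq D$ in the same way.

Now use induction on $m$. Suppose both $v_s^-$ and $v_s^+$ are asymptotic to $B_{m-1}s^{\rho^{m-1}}$ at every point of $(\beta^m,\beta^{m-1})$. This holds for $m=1$ with $B_0=\bar\ell$. Both $p/\beta$ and $p'$ lie in that interval. By \eqref{eq:tail}, the comparison applies to \eqref{eq:lower} and \eqref{eq:upper} with the same constants $\nu=\rho^m$ and $\eta=\tau\kappa\bar\ell(\tau B_{m-1})^{-\rho}$. Thus $v_s^\pm(p)\sim B_ms^{\rho^m}$, where
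\[
 \frac{\bar\ell}{B_m}=1+\kappa\frac{\bar\ell}{B_{m-1}}\quad\text{if }\rho=1,
 \qquad
 \tau B_m=\frac{(\tau B_{m-1})^\rho}{\kappa}\quad\text{if }\rho<1.
\]
Iterating gives \eqref{eq:critical} and \eqref{eq:growth}.
\end{proof}

Each published fight multiplies the incumbent's reputation by at least $1/\beta$, so $m$ such fights would deter all entry. If the next level of reputation is worth $v$, the threat to fight is credible against entrants with $c(K)$ below about $\tau v$. Those entrants stay out and give the incumbent no opportunity to improve its reputation. The first entrant too broad to deter arrives after a time of order $v^\rho$, and this waiting time is what the present reputation is worth. Each additional level therefore raises the value to the power $\rho$. At the boundary $\alpha=r$, reputation recovers a fraction of the complete-information loss. That fraction tends to $\max\{1-\kappa,0\}$ as the prior vanishes.

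\section{Disclosure and welfare}
\label{sec:policy}

Theorem \ref{thm:growth}(iii) holds at every fixed publication probability $\tau>0$. More frequent publication also lowers the leading term in \eqref{eq:growth}, which is proportional to $\tau^{\rho^m-1}$. It makes more fights worthwhile, but the greater risk of exposure dominates.

Under separable costs, no system of conduct records can produce the same sorting. By always investing $\bar x$, type $L$ would face exactly the entry faced by cost type $0$, at a fixed loss per market. If only $o(n)$ markets are entered against that type, then $\Loss_n=o(n)$, and only $o(n)$ markets are entered against $L$.

The sorting under shared costs depends on which encounters are published. Say that records are \emph{sealed above $\bar k$} if encounters with scope greater than $\bar k$ always leave an empty record, while the others are published with probability $\tau$.

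\begin{proposition}
\label{prop:sealing}
Suppose records are sealed above $\bar k$ and some capable type satisfies $\pi(x_j(k))<0$ for $1\leq k\leq\bar k$. Then $\limsup\Loss_n/n\leq\E[\ell(K);K>\bar k]$.
\end{proposition}

\begin{proof}
Sealing depends only on the entrant's choice, so an empty record remains uninformative about the type. Let $L$ copy $j$ at scopes up to $\bar k$ and respond myopically at larger scopes. Type $j$ stays consistent. The proof of Lemma \ref{lem:count} bounds the expected loss at the smaller scopes by a constant. The loss at larger scopes is at most $\ell(K_t)\one\{K_t>\bar k\}$ at date $t$.
\end{proof}

If cost type $0$ is present, the proposition applies to every $\bar k$. As $\bar k$ grows, both the share of sealed encounters and the incumbent's limiting loss tend to zero.

\begin{corollary}
\label{cor:welfare}
Consider the Cournot payoffs \eqref{eq:cournot} with $z<5A^2/72$, under the conditions of Theorem \ref{thm:growth} with $\alpha<2$. Measure ex ante total surplus per date relative to monopoly in all markets. Without sealing, it converges to
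\begin{equation}
 (1-\mu)\,\E\left[K\left(\frac{5A^2}{72}-z+\frac{2Ax_L(K)}9+\frac{x_L(K)^2}6\right)\right]>0.
 \label{eq:welfare}
\end{equation}
With sealing above $\bar k$, its limit points as $n\to\infty$ tend to zero as $\bar k\to\infty$.
\end{corollary}

\begin{proof}
Entry changes consumer surplus in a market by $(2A+x)^2/18-A^2/8$. Add the entrant's profit and subtract the incumbent's loss. At the myopic response, \eqref{eq:foc} reduces the sum to the expression inside the expectation in \eqref{eq:welfare}.

The changes in consumer surplus and entrant profit are bounded per entered market, as is the capable type's loss. By Theorem \ref{thm:growth}(iii) and \eqref{eq:ui}, their contributions against the capable type and before the exposure of $L$ are $o(n)$. The expected loss of $L$ after exposure is $n\bar\ell-o(n)$. Since $\Loss_n\leq n\bar\ell$, its earlier loss is $o(n)$ as well. This proves \eqref{eq:welfare}.

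With sealing, Proposition \ref{prop:sealing} bounds both the loss of $L$ and the number of markets entered against it by a constant times $n\E[K;K>\bar k]$, up to $o(n)$. Lemma \ref{lem:count} gives the same bound for entry against the capable type.
\end{proof}

\section{Competition implications and limits}
\label{sec:discussion}

The results qualify the view that a firm with many markets can protect them cheaply by reputation. That conclusion depends on how quickly response costs rise with scope, relative to how quickly broad entrants become rare. Single-market payoffs and average entrant size do not settle the comparison. Broad entrants can also matter far more than their share of markets suggests, because their records inform later and smaller rivals. For the same reason, the share of encounters that a disclosure rule covers can be a poor measure of its effect.

Assumption \ref{ass:types} cannot simply be dropped. Consider a type that invests $\bar x$ per market up to a large scope $\bar k$ and reverts to $x_L(k)$ above it. Its total investment collapses when entry becomes broad. Copying it gives the bound in Proposition \ref{prop:sealing} without any sealing, by Lemma \ref{lem:count}. No firm that minimizes a loss of the form \eqref{eq:cost} behaves this way. When the tail condition fails, monopoly by reputation therefore requires types outside Assumption \ref{ass:types}.

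The capable types are committed to their rules. In the two-type game of Theorem \ref{thm:growth}, every equilibrium remains one if the capable type is forward-looking with $\gamma=0$. A departure from $\bar x$ raises its current loss and, if published, brings entry in every later market. We do not exclude additional equilibria of that larger game.

Finally, the horizon is finite and published records are accurate. With an infinite horizon, exposure need not determine continuation play. With noisy records, a single response need not establish a ceiling. Entrants are short-lived and share one setup cost, and their markets are identical. Theorem \ref{thm:growth} leaves out the boundary priors $\beta^m$. Our results make no claim beyond these restrictions.

\appendix
\section{Existence of equilibrium}
\label{app:existence}

Fix play after exposure as in Lemma \ref{lem:basic}(i). There are countably many other public histories. For each such history, introduce one agent for every reach of the entrant and one agent of $L$ for every positive scope. Restrict the latter to the myopic response and those responses of consistent types whose loss is at most $\ell(k)+n\bar\ell$. Each agent has finitely many actions. The set of mixed profiles is convex and compact in the product topology.

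Posteriors are continuous in the profile, because the denominator in Bayes' rule is at least the prior of a consistent type. The loss at each date is at most $\ell(K_t)+n\bar\ell$, which is integrable. Backward induction and dominated convergence show that continuation losses are continuous. Each agent's conditional payoff is thus continuous in the profile and linear in its own mixture. The Kakutani--Fan--Glicksberg theorem gives a profile at which every agent best responds.

By backward induction, the strategy of $L$ is optimal among restricted strategies. These include myopic play, so $0\leq V(h)\leq n\bar\ell$. Every excluded response is then strictly worse than the myopic response, and the profile is an equilibrium of the unrestricted game. The argument also applies with sealed records and with prior $\mu=1$.

\section{The date of exposure}
\label{app:exposure}

\begin{proof}[Proof of Theorem \ref{thm:growth}(iii)]
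Write $Y_n=O_p(y_n)$ if $Y_n/y_n$ is bounded in probability. Start at a history $h$ before exposure, and let $W$ be the number of dates through the next published entry or the end of the game. Iterating \eqref{eq:identity} expresses $V(h)$ as the expected sum, over these dates, of $\ell(K_t)$ less the myopic loss at the chosen scope. Every term is nonnegative, and a date without entry contributes at least $\ell(1)$. The expected number of dates with entry is at most $1/\tau$. Hence
\begin{equation}
 \E[W\mid h]\leq\frac{V(h)}{\ell(1)}+\frac1\tau.
 \label{eq:wait}
\end{equation}

Let $S_i$ be the earliest of the $i$th published entry, exposure, and date $n$. We claim that
\begin{equation}
 S_i=O_p\bigl(n^{\rho^{m+1-i}}\bigr),\qquad i=1,\dots,m.
 \label{eq:times}
\end{equation}
For $i=1$, this follows from \eqref{eq:growth} and \eqref{eq:wait}. Suppose it holds for some $i<m$. If $L$ is exposed by $S_i$ or $S_i=n$, then $S_{i+1}=S_i$. Otherwise $L$ copied the capable type at date $S_i$, at a scope $k$ where the myopic response was also optimal. Indifference gives $\tau V(h)=c(k)$ at the resulting history. By \eqref{eq:tail} and a union bound, $\max_{t\leq s}c(K_t)=O_p(s^{1/\rho})$. Therefore
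\[
 V(h)\leq\frac1\tau\max_{t\leq S_i}c(K_t)=O_p\bigl(n^{\rho^{m-i}}\bigr).
\]
Inequality \eqref{eq:wait} and the conditional Markov inequality give \eqref{eq:times} for $i+1$. In particular, $S_m=O_p(n^\rho)$, so $\Pr(S_m\leq n/2)\to1$.

Suppose $S_m=t\leq n/2$ and $L$ is still not exposed. It has then copied at $m$ published entries, and the posterior is at least $\mu/\beta^m>\beta$. Its continuation value is $(n-t)\bar\ell$. Indifference at the last of these entries gives
\[
 c(k)=\tau(n-t)\bar\ell.
\]
We show that $k=K_t$. If not, scope $k+1$ was feasible. Since $c(k+1)>\tau(n-t)\bar\ell$, type $L$ would have responded myopically there. With $p$ denoting the posterior before date $t$, we have $p\leq q_k<1$. The entrant's profit per market at scope $k+1$ would have been
\[
 p\pi(\bar x)+(1-p)\pi(x_L(k+1))>q_k\pi(\bar x)+(1-q_k)\pi(x_L(k))\geq0,
\]
contradicting its choice of $k$. The probability that $S_m\leq n/2$ and $L$ is not exposed by $S_m$ is therefore at most
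\[
 \sum_{t\leq n/2}\Pr\bigl(c(K)=\tau(n-t)\bar\ell\bigr)
 \leq\Pr\bigl(c(K)\geq\tau n\bar\ell/2\bigr)\longrightarrow0,
\]
where the inequality uses that the events in the sum are disjoint. This proves the bound on the date of exposure.

The expected number of dates through exposure, truncated at $n$, is consequently $o(n)$. Lemma \ref{lem:basic}(i) and \eqref{eq:ui} give the stated entry against $L$. Against the capable type, Lemma \ref{lem:count} bounds the expected number of entries, and \eqref{eq:ui} applies again.
\end{proof}

\end{document}
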